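# RelayReduce: the optimal iteration time of synchronous training under compute variance

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background.** An iteration of synchronous training is usually charged the compute time of its slowest worker plus one *All-Reduce*. This cost can be lowered by discarding late work or by communicating early. How far it can be lowered has not been known.

**Results.** We determine the optimal iteration time of $N$ workers on a bandwidth-limited switch, for every pattern of compute times. For exact aggregation we give a formula accurate to within $2B/N$, where $B$ is the time needed to send one gradient. If worker $n$ obtains its gradient at time $T_n$ and $T=\max_nT_n$, the formula is $2B+\frac1N\sum_n\max\{T_n,T-B\}$. When a relative squared error $\delta$ is allowed, we determine the joint optimum of dropping, compression and scheduling, up to a small change in $\delta$ and a factor that tends to one as $N\to\infty$ and $\delta\to0$. The lower bounds cover interactive, nonlinear and randomized protocols that know all compute times in advance. A decentralized online method matches both.

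## 1 Introduction

In synchronous data-parallel training, every worker needs the sum of all local gradients before it can continue. Giladi et al. [1] model the iteration time as $T+T^c$, where $T$ is the largest compute time and $T^c$ includes the *All-Reduce*. Their method, *DropCompute*, discards whatever is unfinished at a threshold $\tau$, which replaces $T$ by $\min\{T,\tau\}$. They regard gradient compression as a separate improvement that acts on $T^c$.

This gives the cost of stragglers for particular methods. We ask what they cost the best method. Early workers could communicate while late ones compute, send coded mixtures, or distribute a rough sum and correct it afterwards. Late gradients could be sent at low precision instead of being discarded. An answer has to account for all such strategies.

Our contributions are:

- **The optimal time for exact aggregation** (Theorem 4.1). The formula applies to arbitrary compute progress, including gradients produced layer by layer. Its lower bound holds even for the *average* time at which workers obtain the sum. With 200 workers, the bounds differ by about 0.5% of one *All-Reduce*.
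- **The optimal trade-off between time and error** at high precision (Theorem 4.2). The competing protocols include every combination of dropping and compression.
- **An online method, *RelayReduce*,** that matches both lower bounds without predicting compute times.
- **Two consequences for threshold methods** (Section 5). If a micro-batch takes at most time $B$, compute variance can be absorbed without dropping anything, at any scale. Also, dropping first and compressing afterwards can double the iteration time, whatever threshold and compressor are used.

## 2 Related Work

**Dropping and redundancy.** Backup workers [2], fixed compute windows [3], *DropCompute* [1] and communication timeouts [4] give up some gradient information to save time. We know of no earlier matching bounds on the time needed to reach a given aggregation error under unequal compute times.

**All-Reduce with unequal arrivals.** Proficz [5] lets early processes perform part of a ring reduction in advance. For a single late process, he places the cost beyond its delay between one vector transfer and one full *All-Reduce*. The closest result to ours is StragglAR [6]. When $N$ is a power of two and all workers but one have completed a reduce-scatter, it finishes $\frac{N+\log_2N-2}{N-1}B$ after the last worker arrives. Theorem 4.1 treats every arrival pattern and proves optimality against arbitrary codes. Unlike StragglAR, our method uses a worker's network interface while that worker is computing. Chen et al. [7] study the different problem of workers with reduced bandwidth.

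**Limits for simultaneous arrivals.** Patarasuk and Yuan [8] show that the ring time $2B(1-1/N)$ is optimal among uncoded schedules. For general codes, cut-set bounds within a factor of two are given in [9] for exact sums and in [10] for Gaussian averages. Sun [11] determines the optimal communication for secure all-reduce. In these works all inputs are present from the start. Our subject is the dependence on timing, and we claim no contribution to the simultaneous case.

**Techniques.** We use sharded aggregation [12], relaying through spare upload capacity [13], min-plus convolution [14], and successive refinement with spherical codebooks [15, 16]. The lower bounds use the rectangle property of protocols [17] and an entropy-power recursion familiar from rate-limited control [18].

## 3 Absorbing Compute Variance

### 3.1 Problem setup

There are $N\ge2$ workers. Worker $n$ computes a vector $X_n$ with $d$ coordinates, and all workers want $S=\sum_nX_n$. A bar denotes an average over workers. The times at which data become available are arbitrary but fixed. We study the bandwidth-limited regime $d\to\infty$.

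A *protocol* is a finite sequence of messages, each with a time, a sender and one receiver. A message takes finitely many values, possibly including "empty". It may be any function of a shared random seed, the data available to its sender, and the messages the sender has received. Its *cost* is its entropy given the seed, so an $m$-bit message costs at most $m$.

In any interval of length $s$, a worker may send messages of total cost at most $Rds+o(d)$, and may receive the same amount. Thus $R$ is the bandwidth in bits per coordinate per second. Communication may overlap computation, and encoding time is not charged.

The lower bounds allow the protocol to depend on all compute times. Our method is *online*: it learns them as they occur. It is also charged for the full length of its messages.

**Assumption 3.1 (exact model).** The $X_n$ are independent and uniform on $(\mathbb Z/2^b\mathbb Z)^d$. At time $t$, worker $n$ has its first $\lfloor p_n(t)d\rfloor$ coordinates. Each $p_n$ is nondecreasing, satisfies $p_n(0)=0$, and reaches 1. We put $B=b/R$.

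A protocol that adds $b$-bit words correctly on all inputs also works on uniform inputs. The curves $p_n$ describe the progress of the backward pass.

**Assumption 3.2 (approximate model).** We have $X_n=\sum_{m=1}^MG_n^{(m)}$, where the micro-batch gradients $G_n^{(m)}\sim\mathcal N(0,I_d/M)$ are independent. Worker $n$ obtains $G_n^{(m)}$ at time $T_n^{(m)}>0$. A sequence of protocols has *error* $\delta$ if its outputs satisfy
$$\limsup_{d\to\infty}\ \max_n\frac{\mathbb E\|\hat S_n-S\|^2}{Nd}\le\delta .$$
We write $T^*(\delta)$ for the infimum of the times by which error $\delta$ can be achieved.

Let $v_n(t)$ be the fraction of worker $n$'s micro-batches that are unfinished at time $t$. Dropping at threshold $\tau$ causes error $\bar v(\tau)$, which is the drop rate of [1].

### 3.2 The method: *RelayReduce*

Worker $j$ *owns* the $d'=d/N$ coordinates congruent to $j$ modulo $N$, called its shard. A worker with something useful to upload is *busy*. The other workers are *idle*, and lend their bandwidth to distribute results. Fix a small $h>0$ and put $\varepsilon=Rh$.

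> **Algorithm 1: round $k=1,2,\dots$ of *RelayReduce***
>
> 1. During $[kh,(k+1)h]$, each worker announces its progress at time $kh$. This determines who is busy. Let $\beta_k$ be the busy fraction.
> 2. During $[(k+1)h,(k+2)h]$, each owner forms $(1-\beta_k)\varepsilon d'$ bits from the uploads of rounds up to $k-2$. It gives a different piece of $\varepsilon d'/N$ bits to each idle worker.
> 3. During $[(k+2)h,(k+3)h]$, each busy worker uploads $\varepsilon d'$ bits to every owner. Each idle worker forwards its $N$ pieces to everyone.

Consecutive rounds overlap. The uploads of round $k-2$ end at time $(k+1)h$, so they are available in step 2. Announcements will have length independent of $d$. In each slot of length $h$, a worker therefore sends and receives at most
$$(N-1)\,\varepsilon d'(1+1/N)+o(d)\le Rhd+o(d)$$
bits. Sending them at an even pace respects the bandwidth. It remains to say what is sent.

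**Exact rule.** Take $h=B/J$ for an integer $J$, and cut the coordinates into $J$ consecutive equal blocks. Workers announce how many blocks they have computed. A worker is busy if it has a computed block that it has not uploaded, and it uploads the first such block. Owners broadcast, in order, the coordinates of $S$ for which all contributions have arrived.

**Approximate rule.** Given $\delta\in(0,1)$ and $\eta\in(0,1]$, put
$$L=8+\log_2\frac1{\eta\delta},\qquad \varphi=\frac{\eta\delta}{8L^2}.$$
Workers announce how many micro-batches they have finished. Quantization uses the codebooks of Lemma B.1.

1. Let $k_0$ be the first round with $\bar v(k_0h)\le\delta$. Micro-batches unfinished at $\tau=k_0h$ are dropped. Put $v_n'(t)=v_n(t)$ for $t<\tau$, and $v'_n(t)=0$ for $t\ge\tau$.
2. Worker $n$ holds a residual: its finished, retained micro-batches minus its uploaded codewords. The residual's nominal power $e_n$ starts at zero and gains $1/M$ per micro-batch.
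3. Let $u=e_n+v_n'(kh)$. Worker $n$ is busy if $u>\varphi$ and $u\ge Lv_n'(kh)$. It then quantizes each shard of its residual at rate $\varepsilon$, uploads the codewords, and multiplies $e_n$ by $4^{-\varepsilon}$.
4. Each owner holds a residual: the codewords uploaded in rounds up to $k-2$ minus those it has broadcast. Its nominal power $Nr$ starts at zero and gains the power that those uploads removed from the workers. The owner quantizes at rate $(1-\beta_k)\varepsilon$, broadcasts the codeword, and multiplies $r$ by $4^{-(1-\beta_k)\varepsilon}$.
5. Write $e_n(k)$ and $r(k)$ for the values after round $k$. Stop after the first round $k\ge k_0+2$ with $\bar e(k-2)+r(k)\le\eta\delta$. Everyone outputs the sum of the broadcast codewords.

All nominal powers are determined by the announcements, so no coordinator is needed. All workers produce the same output.

## 4 Method Analysis

### 4.1 Iteration time with exact aggregation

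Define
$$y_n(t)=\inf_{0\le s\le t}\Big\{p_n(s)+\frac{t-s}B\Big\},\qquad y_{\min}(t)=\min_ny_n(t).$$
This is the fraction of its gradient that worker $n$ could have sent by time $t$ if it sent nothing else. It is nondecreasing, $1/B$-Lipschitz and at most $p_n$. Let $t_*$ be the first time at which $y_{\min}=1$, and put
$$F(t)=t+B\big(2-\bar y(t)-y_{\min}(t)\big),\qquad \Lambda=\max_{0\le t\le t_*}F(t).\tag{1}$$

**Theorem 4.1.** *Under Assumption 3.1:*

*(a) If a protocol lets each worker $n$ output $S$ at time $f_n$, with error probability tending to zero, then*
$$\frac1N\sum_nf_n\ge\Lambda-\frac{2B}N .$$

*(b) RelayReduce with the exact rule gives $S$ to every worker by time $\Lambda+11h$, on all inputs. Here $h$ can be arbitrarily small.*

The proof is in Appendix A. At time $t$, the average worker still has to upload a fraction $1-\bar y(t)$ of its gradient, and a fraction $1-y_{\min}(t)$ of the sum still has to be distributed. Part (a) says that coding cannot make the same transmissions serve both purposes, beyond two vectors in total.

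**Corollary 4.1.** *If worker $n$ obtains its whole gradient at time $T_n$ and $T=\max_nT_n$, then*
$$\Lambda=2B+\frac1N\sum_n\max\{T_n,\,T-B\}.\tag{2}$$

*Proof.* Here $y_n(t)=\min\{1,(t-T_n)_+/B\}$. Before $T$ we have $y_{\min}=0$, so $F$ is nondecreasing. On $[T,T+B]$ the slope of $y_{\min}$ is $1/B$, so $F$ is nonincreasing. Hence $\Lambda=F(T)$, which is (2). ∎

In particular, when all workers finish within $B$ of one another, $\Lambda=\bar T+2B$. The iteration is then governed by the *mean* compute time.

### 4.2 Iteration time with dropping and compression

Define
$$w_n(t)=\frac1M\sum_{m=1}^M4^{-R\,(t-T_n^{(m)})_+}.\tag{3}$$
This is a drop rate adjusted for bandwidth. An unfinished micro-batch counts fully, and a finished one is discounted by a factor of four for each bit per coordinate that could have been sent since it finished.

For $\delta\in(0,1)$, let $t_\delta$ be the unique solution of $\bar w(t_\delta)=\delta$. With $\log_4^+=\max\{\log_4,0\}$, put
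$$\Lambda(\delta)=\max_{0\le t\le t_\delta}\left\{t+\frac1R\left[\log_4\frac{\bar w(t)}\delta+\frac1N\sum_n\log_4^+\frac{w_n(t)}\delta\right]\right\}.\tag{4}$$

**Theorem 4.2.** *Under Assumption 3.2, let $0<\delta<1-1/N$ and $0<\eta\le1$. Put $\ell=\log_4(1/\delta)$, and let $L$ be as in Section 3.2. Then*
$$T^*(\delta)\ \ge\ \Lambda\Big(\frac{N\delta}{N-1}\Big)-\frac{1+2\ell/N}R,\tag{5}$$
$$T^*\big((1+\eta)\delta\big)\ \le\ \Lambda(\delta)+\frac{6+5\log_4L+2\log_4(1/\eta)}R.\tag{6}$$
*RelayReduce with the approximate rule achieves (6) as $h\to0$.*

The proof is in Appendix B. The additive terms do not depend on $M$ or on the compute times. Taking $t=0$ in (4) gives $\Lambda(\delta)\ge2\ell/R$. For fixed $\eta$ and small $\delta$, their relative size is therefore $O(1/N+(\log\ell)/\ell)$, uniformly over all straggler patterns.

## 5 Consequences for Threshold Methods

### 5.1 Finishing the current micro-batch

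Consider a soft threshold. A worker starts a new micro-batch whenever the clock is below $\tau$, and completes every micro-batch it starts. It releases its gradient when it stops, at time $T_n$.

**Corollary 5.1.** *If every micro-batch takes at most $B$, the soft threshold with exact RelayReduce discards nothing and has mean waiting time $\frac1N\sum_n(f_n-T_n)\le2B+11h$. For any release times $T_n$, including equal ones, every exact protocol has mean waiting time at least $2B(1-1/N)$.*

*Proof.* All $T_n$ lie in $[\tau,\tau+B]$, so (2) equals $\bar T+2B$. For arbitrary release times, (2) is at least $\bar T+2B$. Apply Theorem 4.1. ∎

In this regime compute variance costs at most $2B/N$ per iteration as $h\to0$. Each worker's micro-batch count is also a stopping time, as the convergence analysis in [1] assumes. Discarding an interrupted micro-batch can destroy this property when durations depend on the data [19].

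### 5.2 Dropping first and compressing afterwards

Call a protocol *sequential* if computing ends at some threshold and communication starts only then. This includes *DropCompute* followed by any compressor and any aggregation scheme.

**Corollary 5.2.** *Let $\delta\le1/16$, $N\ge1/\delta$ and $M=1$. Let the compute times be the exponential quantiles $T_n=R^{-1}\log_2\frac{N+1}n$. Every sequential protocol with error $\delta$ takes time at least $(4\ell-O(1))/R$, whereas*
$$T^*(\delta)\le\frac{2\ell+O(\log\ell)}R .$$

The proof is in Appendix B.3. In this example the optimal method finishes, to leading order, as quickly as if every gradient had been ready at time zero.

## 6 Discussion

**Summary.** Equations (1) and (4) give the optimal iteration time for exact and approximate aggregation. In both cases it suffices for workers to upload when they have useful data and to relay otherwise. Advance knowledge of the stragglers can improve only the stated error terms.

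**Limitations.** We assume equal bandwidths and a switch that neither adds nor multicasts. Message latency is ignored, and work is not moved between workers. The approximate model describes noise-dominated gradients. Theorem 4.2 is sharp only at high precision, since its additive terms are significant at errors of a few percent, and its codebooks are exponentially large. The exact rule needs only addition and forwarding. We report no hardware experiments.

**Future directions.** It remains open whether the $\log\ell$ term in (6) is necessary. Another question is whether an online method can stay optimal when each worker's bandwidth fluctuates.

# Appendix

## A Exact aggregation

### A.1 A potential for the remaining communication

**Notation.** All entropies are conditioned on the shared seed. Let $A_n$ be all of worker $n$'s data, including the part not yet computed, and let $S_{-n}=S-X_n$. At any point of the protocol, $\Pi$ is the list of all messages so far. The view $V_n$ consists of $A_n$ and the messages received by $n$. A subscript $t$ means that messages up to time $t$ are included. For real vectors, $H$ denotes differential entropy. It is finite here, because the inputs are Gaussian and $\Pi$ takes finitely many values.

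Define
$$\Phi=\sum_nH(X_n|\Pi)+(N-2)H(S|\Pi)+\sum_n\big[H(S|V_n)-H(S_{-n}|\Pi)\big].\tag{7}$$

**Lemma A.1.** *In both models:*

*(i) The $A_n$ are independent given $\Pi$. A message lowers $H(X_n|\Pi)$ only if $n$ sends it, and then by at most its cost.*

*(ii) Each bracket in (7) is nonnegative.*

*(iii) A message lowers $\Phi$ by at most its cost.*

The proof is in Appendix C.1.

### A.2 Proof of Theorem 4.1(a)

Measure entropy in units of $bd$ bits, so that each worker sends and receives at rate at most $1/B$. We omit terms that vanish as $d\to\infty$.

The coordinates not yet computed at time $s$ are independent of $\Pi_s$, so $H(X_n|\Pi_s)\ge1-p_n(s)$. Applying Lemma A.1(i) between $s$ and $t$, and optimizing over $s$, gives
$$H(X_n|\Pi_t)\ge1-y_n(t).\tag{8}$$
Conditional independence gives $H(S|\Pi_t)\ge\max_nH(X_n|\Pi_t)$. With Lemma A.1(ii),
$$\Phi_t\ge N(1-\bar y(t))+(N-2)(1-y_{\min}(t))\ge N\big(2-\bar y(t)-y_{\min}(t)\big)-2.\tag{9}$$

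Relabel the workers so that $f_1\le\dots\le f_N$. By Fano's inequality, $H(S|V_{j,f_j})=0$. Hence, for $n\ne j$,
$$H(X_n|\Pi_{f_j})\le H(S_{-j}|\Pi_{f_j})\le H(S|V_{j,f_j})=0.\tag{10}$$
By (8), $y_n(f_j)=1$ for all $n\ne j$. Using $j=1$ and $j=2$ shows that $f_2\ge t_*$.

Also $p_n(f_1)=1$ for every $n$. Otherwise a positive fraction of the coordinates of $S$ would be uniform and independent of worker 1's output. It follows that $y_n(f_1+B)=1$ for every $n$, so $f_1\ge t_*-B$. Therefore
$$\bar f\ge t_*-B/N.\tag{11}$$

Fix $t\in[0,t_*]$. We show that $\bar f\ge F(t)-2B/N$.

**Case $t\le f_1$.** By (10), at time $f_1$ the transcript determines every $X_n$ with $n\neq1$. Thus $H(S_{-1}|\Pi)=0$, while $H(S|\Pi)$ and the other $N-1$ terms $H(S_{-n}|\Pi)$ all equal $H(X_1|\Pi)$. The total coefficient of $H(X_1|\Pi)$ in (7) is $1+(N-2)-(N-1)=0$. The limit on receiving then gives
$$\Phi_{f_1}=\sum_nH(S|V_{n,f_1})\le\sum_n\frac{f_n-f_1}B.$$
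Lemma A.1(iii) gives $\Phi_t-\Phi_{f_1}\le N(f_1-t)/B$. Adding these bounds, $\Phi_t\le N(\bar f-t)/B$, and (9) yields the claim.

**Case $t>f_1$.** Now $y_n(t)=1$ for $n\ne1$, so
$$F(t)=t+B(1+1/N)(1-y_1(t)).$$
The Lipschitz property gives $B(1-y_1(t))\le t_*-t$. Thus $F(t)\le t_*+B/N$, and (11) yields the claim. ∎

### A.3 Proof of Theorem 4.1(b)

We may take $d$ divisible by $N^2J$, since rounding affects only $o(d)$ bits. Let $Y_n(k)$ be the fraction uploaded by worker $n$ in rounds up to $k$, and let $Z(k)$ be the fraction of $S$ broadcast in those rounds. Both are zero for $k\le0$. The exact rule gives
$$\bar Y(k)=\bar Y(k-1)+\frac{\beta_k}J,\qquad Z(k)=\min\Big\{Z(k-1)+\frac{1-\beta_k}J,\ Y_{\min}(k-2)\Big\}.$$

Let $j\le k$ be the last round in which $n$ is idle, or $j=0$ if there is none. Then $Y_n(j)\ge p_n(jh)-1/J$, so
$$Y_n(k)=Y_n(j)+\frac{k-j}J\ge y_n(kh)-\frac1J.\tag{12}$$

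Let $K$ be the first round with $Z(K)=1$. Let $k<K$ be the last index with $Z(k)=Y_{\min}(k-2)$; the index 0 qualifies. Since $Y_n$ grows by at most $1/J$ per round, (12) gives
$$\bar Y(k)+Z(k)\ge\bar y(kh)+y_{\min}(kh)-4/J.$$
In each of the rounds $k+1,\dots,K-1$, the quantity $\bar Y+Z$ grows by exactly $1/J$. It never exceeds 2. Multiplying by $B=Jh$, we obtain
$$Kh\le F(kh)+5h.$$

If $(k-3)h\ge t_*$, then by (12) each worker has at most one block left after round $k-3$, and uploads it in round $k-2$. This would give $Z(k)=1$, contrary to $k<K$. Hence $kh<t_*+3h$. Since $F(t)=t$ for $t\ge t_*$, we have $F(kh)\le\Lambda+3h$. Round $K$ ends at time $(K+3)h\le\Lambda+11h$. ∎

## B Approximate aggregation

### B.1 Proof of the lower bound (5)

Write $P(U|C)=4^{H(U|C)/d}/(2\pi e)$ for conditional entropy power. We use two standard facts [20, Chapter 2]:

- If $U$ and $U'$ are independent given $C$, then $P(U+U'|C)\ge P(U|C)+P(U'|C)$. This is the entropy power inequality (EPI).
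- For any estimator $g$, we have $P(U|C)\le\mathbb E\|U-g(C)\|^2/d$.

Suppose that error $\delta$ is achieved at time $T$, and put $\delta'=N\delta/(N-1)$. We again omit vanishing terms.

**Smoothing.** Fix $\gamma\ge0$. Add to each $X_n$ an independent $\mathcal N(0,\gamma I_d)$ vector, which belongs to $A_n$ but is never used by the protocol. Denote the new vectors and their sum by $X_n'$ and $S'$, and define $\Phi$ with them. The proof of Lemma A.1 applies unchanged.

**The potential at time $t\le T$.** Follow the entropy power, given the transcript, of the sum of worker $n$'s finished micro-batches. A newly finished micro-batch is independent of the earlier ones and of all earlier messages. By the EPI, it adds at least $1/M$. Over a period of length $s$ between completions, Lemma A.1(i) shows that the entropy power is multiplied by at least $4^{-Rs}$. Adding the unfinished micro-batches and the smoothing vector by the EPI, we get
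$$P(X_n'|\Pi_t)\ge w_n(t)+\gamma,\qquad P(S'|\Pi_t)\ge N(\bar w(t)+\gamma).\tag{13}$$
Put $c=(2N-2)\log_4(2\pi e)+(N-2)\log_4N$. By Lemma A.1(ii),
$$\Phi_t/d\ge c+\sum_n\log_4(w_n(t)+\gamma)+(N-2)\log_4(\bar w(t)+\gamma).\tag{14}$$

**The potential at time $T$.** Let $m_i=\mathbb E\|X_i-\mathbb E[X_i|\Pi_T]\|^2/d$. By conditional independence, the best estimate of $S$ from $(A_n,\Pi_T)$ has error $\sum_{i\ne n}m_i$ per coordinate. This is at most $N\delta=(N-1)\delta'$. Summing over $n$ gives $\bar m\le\delta'$. By (13) with $\gamma=0$,
$$\bar w(T)\le\delta',\qquad\text{so}\qquad T\ge t_{\delta'}.\tag{15}$$
The same error bounds give
$$P(S'|\Pi_T)\le N(\delta'+\gamma),\qquad P(S'|V_{n,T})\le(N-1)(\delta'+\gamma).$$
The EPI and the arithmetic–geometric mean inequality give
$$\sum_n\log_4P(S'_{-n}|\Pi_T)\ge N\log_4(N-1)+\sum_n\log_4P(X_n'|\Pi_T).$$
Substituting into (7),
$$\Phi_T/d\le c+(2N-2)\log_4(\delta'+\gamma).\tag{16}$$

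**Final bound.** Lemma A.1(iii), (14) and (16) imply
$$NR(T-t)\ge\sum_n\log_4\frac{w_n(t)+\gamma}{\delta'+\gamma}+(N-2)\log_4\frac{\bar w(t)+\gamma}{\delta'+\gamma}.\tag{17}$$
Take $\gamma=\delta'$. We have $\log_4\frac{w+\delta'}{2\delta'}\ge\log_4^+\frac w{\delta'}-\frac12$ and $\log_4(\bar w/\delta')\le\ell$. Hence
$$R(T-t)\ge\frac1N\sum_n\log_4^+\frac{w_n(t)}{\delta'}+\log_4\frac{\bar w(t)}{\delta'}-1-\frac{2\ell}N.$$
By (15), this holds for every $t\le t_{\delta'}$. Maximizing over $t$ proves (5). ∎

### B.2 Proof of the upper bound (6)

A random vector $x\in\mathbb R^{d'}$ has *power* $a$ if $\|x\|^2/d'\to a$ in probability. We call $x$ and $y$ *orthogonal* if $\langle x,y\rangle/d'\to0$ in probability.

**Lemma B.1.** *Let $x$ have power $a>0$, let $\rho>0$, and put $\alpha=1-4^{-\rho}$. Independently draw $2^{\lfloor\rho d'\rfloor}$ uniform points on the sphere of radius $\sqrt{\alpha ad'}$, and let $Q$ be the one closest to $x$. Then $Q$ and $x-Q$ are orthogonal, with powers $\alpha a$ and $4^{-\rho}a$. Both are orthogonal to any $y$ of finite power that is orthogonal to $x$, provided the codebook is independent of $(x,y)$.*

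The proof is in Appendix C.2. Each quantization uses a fresh codebook from the shared seed, with $a$ equal to the nominal power. If $a=0$ or $\rho=0$, it uses $Q=0$.

**Error at stopping.** Within a shard, consider the micro-batches not yet added, the workers' residuals, the uploads in transit and the owner's residual. Initially these are pairwise orthogonal. Each operation either adds members of this family or splits one as in Lemma B.1. The number of operations does not depend on $d$. By induction, the family stays pairwise orthogonal, and all powers equal their nominal values.

The members sum to $S$ minus the broadcast codewords. If the method stops after round $k$, the error therefore has power
$$N\big(\bar v(\tau)+\bar e(k-2)+r(k)\big)\le N(1+\eta)\delta.$$
The output has norm $O(\sqrt d)$ deterministically, and $\|S\|^2/d$ has bounded second moment. By uniform integrability, the same limit holds in expectation. It remains to bound the stopping round, which is a deterministic question.

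**Notation.** Put
$$u_n(k)=e_n(k)+v_n'(kh),\qquad D(k)=\bar u(k-2)+r(k),$$
with $u_n(k)=1$ for $k\le0$ and $D(0)=1$. Each $u_n$ is nonincreasing. The average power uploaded in round $k-2$ is at most $\bar u(k-3)-\bar u(k-2)$. Hence $D(k-1)\ge\bar u(k-2)$ and
$$D(k)\le\bar u(k-2)+\big(D(k-1)-\bar u(k-2)\big)4^{-(1-\beta_k)\varepsilon}\le D(k-1).\tag{18}$$

Define $w_n'$ as in (3), with $T_n^{(m)}$ replaced by $\min\{T_n^{(m)},\tau\}$. Then $w_n'\le w_n$, and for $s\le t$,
$$w_n'(t)\ge4^{-R(t-s)}w_n'(s)\ge4^{-R(t-s)}v_n'(s).\tag{19}$$

Let $\lambda=(L-2)/(L-1)$. Since $\log_2L\le L/2$ for $L\ge8$, we have $\log_4(1/\varphi)\le L-2$. Thus
$$x/\lambda\le x+1\qquad\text{for }0\le x\le\log_4(1/\varphi).\tag{20}$$
Since $\lambda<1-1/L$, comparing derivatives at zero shows that, for all small enough $\varepsilon\le0.1$,
$$\tfrac1L+\big(1-\tfrac1L\big)4^{-x}\le4^{-\lambda x}\qquad\text{for }0\le x\le\varepsilon.\tag{21}$$
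In particular, a busy round multiplies $u_n$ by at most $4^{-\lambda\varepsilon}$.

**Step 1: workers keep up with $w_n'$.** We claim that
$$u_n(k)\le\max\{\varphi,\ 4Lw_n'(kh)\}.\tag{22}$$
This is clear for $k\le0$. Otherwise suppose $u_n(k)>\varphi$, and let $j\le k$ be the last idle round of $n$, or $j=0$ if there is none. The busy rule gives $u_n(j)\le Lv_n'(jh)$. With $x=(k-j)\varepsilon$,
$$\varphi<u_n(k)\le u_n(j)4^{-\lambda x}\le4^{-\lambda x}.$$
So (20) applies to $\lambda x$ and gives $x\le\lambda x+1$. Therefore $u_n(k)\le4Lv_n'(jh)4^{-x}$, and (19) proves the claim.

**Step 2: the remaining uploads.** Let $b_n(k)$ be the number of busy rounds of $n$ after round $k$. Each starts with $u>\varphi$ and multiplies $u$ by at most $4^{-\lambda\varepsilon}$. By (20) and (22),
$$\varepsilon b_n(k)\le\frac1\lambda\log_4^+\frac{u_n(k)}\varphi+\varepsilon\le\log_4^+\frac{w_n'(kh)}\varphi+\log_4(4L)+1+\varepsilon.\tag{23}$$

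**Step 3: comparison with $\Lambda(\delta)$.** Let $\tilde F(t)$ be the expression in braces in (4), with $w'$ in place of $w$ and $\varphi$ in place of $\delta$. Then
$$\tilde F(t)\le\Lambda(\delta)+h+\frac2R\log_4\frac\delta\varphi\qquad\text{for all }t\ge0.\tag{24}$$
For $t\le t_\delta$ this holds even without the term $h$, because $w'\le w$. On $[t_\delta,t_\delta+h]$, the function $\tilde F$ gains at most $h$. Finally, $\bar v\le\bar w$ implies $\tau\le t_\delta+h$. After $\tau$, the quantity $t+R^{-1}\log_4\bar w'(t)$ is constant, so $\tilde F$ is nonincreasing.

**Step 4: the broadcast finishes.** Let $K$ be the first integer with
$$Kh\ge\Lambda(\delta)+3h+\frac{2\log_4(\delta/\varphi)+\log_4(4L)+2}R.\tag{25}$$
Since $\Lambda(\delta)\ge t_\delta\ge\tau-h$, we have $K\ge k_0+2$. It suffices to show that $D(K)\le\eta\delta$ if the method is run through round $K$.

Let $k\le K$ be the last round with $\bar u(k-2)>D(k-1)/L$; round 1 qualifies. By (18), (22) and (19),
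$$D(k)\le L\bar u(k-2)\le L\big(\varphi+4^{1+2\varepsilon}L\bar w'(kh)\big)\le8L^2\max\{\varphi,\bar w'(kh)\}.$$
If $\bar w'(kh)\le\varphi$, we are done, because $8L^2\varphi=\eta\delta$.

Otherwise, let $x=\sum_{i=k+1}^K(1-\beta_i)\varepsilon$. By (23), (24), (25) and (20),
$$x\ge R(Kh-kh)-\varepsilon\bar b(k)\ge\log_4\frac{\bar w'(kh)}\varphi+1\ge\frac1\lambda\log_4\frac{\bar w'(kh)}\varphi.$$
In each round $i$ with $k<i\le K$, the choice of $k$ together with (18) and (21) gives $D(i)\le4^{-\lambda(1-\beta_i)\varepsilon}D(i-1)$. Hence
$$D(K)\le4^{-\lambda x}D(k)\le8L^2\varphi=\eta\delta.$$

The method ends by time $(K+3)h$. The numerator in (25) equals $6+5\log_4L+2\log_4(1/\eta)$. Letting $h\to0$ proves (6). ∎

### B.3 Proof of Corollary 5.2

**Sequential protocols.** Consider a sequential protocol with threshold $\tau$ that ends at time $T$. It is also a protocol for the instance in which retained gradients arrive at $\tau$ and dropped ones arrive after $T$. By (15), it drops a fraction at most $\delta'\le2\delta$.

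The times $T_n$ decrease with $n$, so worker $\lfloor2\delta N\rfloor+1\le3\delta N$ is retained. Thus
$$R\tau\ge\log_2\frac1{3\delta}\ge2\ell-2.$$
In the modified instance, $w_n(\tau)=1$ for all $n$. Inequality (17) with $t=\tau$ and $\gamma=0$ gives
$$R(T-\tau)\ge(2-2/N)(\ell-\tfrac12)=2\ell-O(1),$$
where we used $N\ge1/\delta$. Adding the two bounds proves the first claim.

**The optimum.** Put $x=Rt$ and $a=(N+1)2^{-x}$. In the original instance $w_n(t)=\min\{1,a^2/n^2\}$, so
$$\bar w(t)\le\frac1N\int_0^\infty\min\{1,a^2/z^2\}\,dz\le4\cdot2^{-x}.$$
Let $\ell_1=\ell+\frac12$. For $t\le t_{\delta/2}$, this bound gives $x\le2\ell_1+2$. Moreover,
$$\log_4^+\frac{w_n(t)}{\delta/2}\le(\ell_1-x)_++RT_n,\qquad R\bar T\le1+\log_2e<3.$$
Consequently,
$$R\Lambda(\delta/2)\le\max_{0\le x\le2\ell_1+2}\Big\{x+\Big(\ell_1+1-\frac x2\Big)+(\ell_1-x)_++3\Big\}\le2\ell_1+5.$$
Apply (6) with $\delta/2$ in place of $\delta$ and $\eta=1$. ∎

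## C Remaining proofs

### C.1 Proof of Lemma A.1

Fix the seed. The event that $\Pi$ takes a given value is an intersection of conditions, one for each message, each involving only the sender's data. It is therefore a product set, and the $A_n$ are independent given $\Pi$. Given $\Pi$, the next message $W$ is a function of its sender's data. It lowers $H(X_n|\Pi)$ by $I(X_n;W|\Pi)$, which is at most $H(W)$ for the sender and zero for everyone else. This proves (i).

Since $V_n$ is a function of $(A_n,\Pi)$,
$$H(S|V_n)\ge H(S|A_n,\Pi)=H(S_{-n}|\Pi).$$
This proves (ii).

For (iii), let $W$ go from $i$ to $j$, and let $\Pi$ and $V_j$ be taken just before it. The decrease of $\Phi$ is
$$\Delta=I(X_i;W|\Pi)+(N-2)I(S;W|\Pi)-\sum_{n\ne i}I(S_{-n};W|\Pi)+I(S;W|V_j).$$
For $n\ne i$, the data $A_n$ are independent of $(S_{-n},W)$ given $\Pi$. Hence
$$I(S;W|\Pi)\le I(S_{-n},X_n;W|\Pi)=I(S_{-n};W|\Pi).$$
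Use this for the $N-2$ workers other than $i$ and $j$, and bound $I(X_i;W|\Pi)$ by $H(W|\Pi)$. This gives
$$\Delta\le H(W|\Pi)-I(S_{-j};W|\Pi)+I(S;W|V_j)=H(W|S_{-j},\Pi)+I(S;W|V_j).$$
The same independence, for $n=j$, gives
$$H(W|S_{-j},\Pi)=H(W|S_{-j},A_j,\Pi)\le H(W|S,V_j).$$
Therefore $\Delta\le H(W|V_j)\le H(W)$. ∎

### C.2 Proof of Lemma B.1

For fixed $c\in(0,1)$, a uniform direction in $\mathbb R^{d'}$ has cosine at least $c$ with a given direction with probability $(1-c^2)^{d'/2+o(d')}$. If $c^2>\alpha$, a union bound shows that, with probability tending to one, no codeword reaches cosine $c$. If $c^2<\alpha$, independence shows that some codeword does. The cosine between $Q$ and $x$ therefore tends to $\sqrt\alpha$ in probability.

It follows that $\langle x,Q\rangle/d'\to\alpha a=\|Q\|^2/d'$. This gives the stated powers and the orthogonality of $Q$ and $x-Q$.

The component of $Q$ along $x$ is orthogonal to $y$, because $x$ is. Given $(x,y)$, the remaining component has a uniform direction in $x^\perp$ and norm $O(\sqrt{d'})$. Its inner product with $y$ has conditional mean zero and conditional variance $O(\|y\|^2)$, so it is $o(d')$ in probability. Thus $Q$, and hence $x-Q$, is orthogonal to $y$. ∎
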